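\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\fW}{\mathfrak W}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Receive Diversity against a State-Constrained Jammer: Superlinearly Many Antennas Can Be Indispensable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many receive antennas are needed against a jammer that must apply the same one of $N$ states to all of them. Arendt, N\"otzel and Boche showed that three suffice for non-degenerate binary symmetric channels with two states, and asked about larger alphabets. We study arrays that have positive capacity under the average error criterion but lose it when any one antenna is removed. For two states, the largest such array has exactly three antennas, whatever the finite alphabets. For $N$ states it has at most $10N^2$ antennas, again for all alphabets. Our main result is that no bound linear in $N$ exists. We construct arrays with $O(N)$ inputs and $\Omega(N^{5/3})$ binary-output antennas whose deterministic capacity is positive, while every proper subarray has zero capacity even with common randomness. For deterministic codes and $L$ inputs, $2\le L\le\sqrt N/2$, we determine the largest size up to a factor of ten: it lies between $NL/10$ and $NL-1$.
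\end{abstract}
{\smallskip\bf Keywords:} arbitrarily varying channel, receive diversity, antenna selection, symmetrizability, super-activation.

\section{Introduction}
A wireless link in an uncoordinated network has to work under interference whose statistics nobody knows. The Arbitrarily Varying Channel (AVC) of Blackwell, Breiman and Thomasian \cite{BBT} describes this situation by letting a jammer choose the channel state. Under the average error criterion, its deterministic capacity vanishes exactly when the jammer can imitate the transmitter, that is, when the channel is symmetrizable \cite{Ericson,CN}. Parallel channels are no remedy if the jammer controls each of them separately \cite{SBP}.

Arendt, N\"otzel and Boche \cite{ANB} observed that this changes when one state acts on all receive antennas at once. For binary symmetric branches with two states, they proved that three antennas avoid symmetrizability outside an explicit exceptional set. They deduced that both the deterministic and the Common Randomness (CR)-assisted capacity can be super-activated, and they left larger alphabets as an open problem. In \cite{ANB2} they showed that $|\cX||\cS|(|\cY|-1)$ copies of one branch suffice, provided that distinct input--state pairs have distinct output distributions. Here $\cX$, $\cS$ and $\cY$ are the input, state and output alphabets. Algorithms for detecting symmetrizability are studied in \cite{SN}.

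Under a random state, the output of an antenna array is a mixture of $N=|\cS|$ product distributions. The theory of such mixtures suggests that linearly many antennas should be enough. Two different mixtures already differ on some $2N-1$ coordinates; this follows from an argument of Gordon and Schulman \cite{GS}, see also \cite{CM}. That many can be needed, because two $N$-point distributions can share $2N-2$ moments \cite{RSS}. For binary inputs these facts settle the matter. We know of no earlier example, for any alphabets, that requires more than $2N-1$ antennas.

In this contribution we consider arbitrary finite alphabets and impose no non-degeneracy conditions. Some arrays are then useless however large they are, so we pose the question as one of antenna selection: \emph{if an array has positive capacity, how many of its antennas must be kept for the capacity to stay positive?} With $L$ inputs, we obtain the following answers.
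\begin{enumerate}
\item Against two states, three antennas suffice for all alphabets, and two do not.
\item Against $N$ states, $10N^2$ antennas suffice for all alphabets.
\item For deterministic codes and $2\le L\le\sqrt N/2$, the worst case is $\Theta(NL)$.
\item With or without CR, $N\min\{N,L\}^{2/3}/100$ antennas can be necessary.
\end{enumerate}
Thus the number three in \cite{ANB} survives any enlargement of the alphabets, but its extension to more states is not linear. The last bound rests on a plane algebraic curve, which lets the jammer decorrelate $k$ suitably chosen antennas with only $O(k^{3/2})$ states.

{\bf Outline of the paper.} Section~\ref{sec:model} fixes the channel model, and Section~\ref{sec:codes} defines the capacities and the extremal quantities. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} describes their limits and what remains open.

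\section{System Model and Basic Channel Models}\label{sec:model}
All alphabets are finite. We write $[K]=\{1,\dots,K\}$, and $\cP(\cS)$ for the set of probability distributions on $\cS$. The following is the identical state-constrained composite independent AVC of \cite{ANB}, under a shorter name.

\begin{definition}[Array]
An \emph{array} $\fW$ with $K$ branches consists of channels $w_i(\cdot|x,s)\in\cP(\cY_i)$, $i\in[K]$, with a common input $x\in\cX$ and a common state $s\in\cS$. Its output distribution is
\[
P_{x,s}:=w_1(\cdot|x,s)\otimes\dots\otimes w_K(\cdot|x,s).
\]
The \emph{subarray} $\fW_A$ keeps the branches in $A\subset[K]$. The empty subarray has a constant output.
\end{definition}

For $u\in\R^{\cS}$ we put $W_xu:=\sum_su(s)P_{x,s}$. The linear map that takes a signed measure to its marginal on the branches in $A$ is denoted by $\pi_A$.

Our examples have outputs in $\{-1,+1\}$. Such a branch is described by its \emph{bias} $\beta_i(x,s):=w_i(+1|x,s)-w_i(-1|x,s)$. Under $P_{x,s}$, the product of the outputs in $A$ has mean
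\[
\beta_A(x,s):=\prod_{i\in A}\beta_i(x,s).
\]
Two distributions on $\{-1,+1\}^K$ coincide if and only if all these products have the same means under both.

\section{Code Concepts and Performance Measures}\label{sec:codes}
\begin{definition}[Codes and capacities]
A deterministic code of length $n$ consists of codewords $x^n(1),\dots,x^n(M)$ and disjoint decoding sets $\mathcal D_1,\dots,\mathcal D_M$. Its rate is $n^{-1}\log M$ and its average error is
\[
\max_{s^n\in\cS^n}\frac1M\sum_{m=1}^M\Big(\bigotimes_{t=1}^nP_{x_t(m),s_t}\Big)(\mathcal D_m^c).
\]
A CR-assisted code is a random choice of such a code, hidden from the jammer; its error is averaged over this choice before the maximum is taken. The capacities $C_d(\fW)$ and $C_r(\fW)$ are the suprema of the rates achievable with vanishing error by the two kinds of codes.
\end{definition}

\begin{definition}[Symmetrizing and blinding]
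A family $U_x\in\cP(\cS)$, $x\in\cX$, \emph{symmetrizes} $\fW$ if
\begin{equation}\label{eq:sym}
W_xU_{x'}=W_{x'}U_x\qquad\text{for all }x,x'\in\cX.
\end{equation}
A distribution $q\in\cP(\cS)$ \emph{blinds} $\fW$ if $W_xq$ does not depend on $x$.
\end{definition}

We use two coding theorems. First, $C_d(\fW)=0$ if and only if $\fW$ can be symmetrized \cite{Ericson,CN}. Second, $C_r(\fW)$ is the minimum over $q\in\cP(\cS)$ of the Shannon capacity of $x\mapsto W_xq$ \cite{BBT}. Hence $C_r(\fW)=0$ if and only if $\fW$ can be blinded. Both properties pass to subarrays.

\begin{remark}\label{rem:idle}
Call an input $0$ \emph{idle} if $P_{0,s}$ does not depend on $s$. If there is an idle input and $U$ symmetrizes $\fW$, then $U_0$ blinds $\fW$ by \eqref{eq:sym}. For such arrays, $C_d$ and $C_r$ therefore vanish together.
\end{remark}

\begin{definition}[Critical arrays]
An array is \emph{$C_d$-critical} if $C_d(\fW)>0$ and $C_d(\fW_{[K]\setminus\{i\}})=0$ for every $i\in[K]$. For $N\ge1$ and $L\ge2$, let $K_d(N,L)$ be the supremum of the number of branches of a $C_d$-critical array with at most $N$ states, at most $L$ inputs and arbitrary output alphabets. We define $C_r$-critical arrays and $K_r(N,L)$ in the same way.
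\end{definition}

Criticality is an extreme form of super-activation, since no proper subset of the antennas is of any use. Every array of positive capacity contains a critical subarray. So $K_d(N,L)$ is also the least number such that one can always select at most that many antennas and keep $C_d$ positive. The same holds for $K_r$ and $C_r$.

\section{Main Results}\label{sec:results}
\subsection{Antenna Selection for Arbitrary Alphabets}\label{sub:upper}
We begin with the two-state jammer of \cite{ANB}.

\begin{theorem}[Two states]\label{thm:two}
For every $L\ge2$, it holds that $K_d(2,L)=K_r(2,L)=3$.
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $N\ge1$ and $L\ge2$,
\begin{align*}
K_d(N,L)&\le\min\{NL-1,\ 10N(N-1)+1\},\\
K_r(N,L)&\le\min\{NL-1,\ N-1+\lfloor(N+1)^2/4\rfloor\}.
\end{align*}
\end{theorem}

\begin{remark}
The bound $NL-1$ is an immediate consequence of the argument in \cite{GS}. The content of Theorem~\ref{thm:upper} lies in the bounds that are free of $L$, although \eqref{eq:sym} has $NL$ unknowns.
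\end{remark}

\subsection{Super-Activation that Needs Every Antenna}\label{sub:lower}
\begin{example}\label{ex:linear}
Take $N$ states, $N$ branches and inputs $0,1$. Let $\beta_i(1,i)=1/2$, and let all other biases be zero. A distribution blinds $\fW_A$ exactly when it vanishes on $A$. Since the input $0$ is idle, the array is critical for both capacities. Thus $K_d(N,L)\ge N$ and $K_r(N,L)\ge N$.
\end{example}

The next theorem shows that, up to about $\sqrt N$ inputs, the worst case for deterministic codes grows in proportion to the input alphabet.

\begin{theorem}[The order of growth for moderate input alphabets]\label{thm:NL}
If $2\le L\le\sqrt N/2$, then
\[
\frac{NL}{10}\le K_d(N,L)\le NL-1.
\]
The lower bound holds already for binary outputs.
\end{theorem}

This gives the order $N^{3/2}$ without CR. Our main construction goes further and also withstands CR.

\begin{theorem}[Superlinear critical arrays]\label{thm:main}
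For all integers $\ell\ge2$ and $r\ge1$ there is an array $\fW$ with binary outputs, at most $12r\ell^3$ states, $3\ell^3+2$ inputs and
\[
K=r(3\ell^5+3\ell^3+1)
\]
branches, such that $C_d(\fW)>0$ but $C_r(\fW_A)=0$ for every $A\subsetneq[K]$. Consequently, for all $N\ge1$ and $L\ge2$,
\begin{equation}\label{eq:main}
\min\{K_d(N,L),K_r(N,L)\}\ge\frac1{100}\,N\min\{N,L\}^{2/3}.
\end{equation}
\end{theorem}

\begin{remark}
For $L\ge N$, both numbers lie between $N^{5/3}/100$ and $10N^2$. In general, the worst-case number of antennas per jammer state stays bounded if and only if $\min\{N,L\}$ does.
\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of the Results in Subsection~\ref{sub:upper}}
The first lemma is the argument of \cite[Theorem~1]{GS}, written for arbitrary output alphabets.

\begin{lemma}\label{lem:select}
Let $Q_1,\dots,Q_n$ be product distributions on $\prod_{i\in T}\cY_i$ whose linear span has dimension $\rho$. There is a set $A\subset T$ with $|A|\le\rho-1$ such that $\pi_A$ is injective on this span.
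\end{lemma}
\begin{proof}
Let $V_A\subset\R^n$ be the span of the functions $j\mapsto(\pi_AQ_j)(y)$, $y\in\prod_{i\in A}\cY_i$. Its dimension equals that of $\linspan\{\pi_AQ_j\}$, so $\dim V_\emptyset=1$ and $\dim V_T=\rho$. For $i\notin A$, the space $V_{A\cup\{i\}}$ contains $V_A$ and is spanned by the pointwise products of elements of $V_A$ and $V_{\{i\}}$.

Start from $A=\emptyset$ and add one index at a time, as long as some index increases the dimension. This stops after at most $\rho-1$ steps. Then $V_A$ is invariant under multiplication by $V_{\{i\}}$ for every $i\notin A$. Multiplying by these spaces in turn gives $V_T=V_A$. Hence $\pi_A$ preserves the dimension of the span.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For the lower bounds we use an instance of \cite[Theorem~1]{ANB}. Take three branches with inputs $x=\pm1$ and biases $\beta_i(x,1)=x/3$, $\beta_i(x,2)=-2x/3$. The distribution $(2/3,1/3)$ blinds any two of them. A symmetrizer of all three would give distributions on $\{1/3,-2/3\}$ and $\{-1/3,2/3\}$ with equal moments of orders $0,1,2,3$. The Vandermonde determinant excludes this.

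The bound $K_r(2,L)\le3$ is a case of Theorem~\ref{thm:upper}, which is proved independently below. Now let a two-state array be non-symmetrizable; a one-state array is covered by duplicating its state. By Lemma~\ref{lem:select}, it suffices to find a set of inputs on which \eqref{eq:sym} has no solution and whose distributions $P_{x,s}$ span at most four dimensions.

Let $I_x$ be the segment from $P_{x,1}$ to $P_{x,2}$. If two segments are disjoint, take their two inputs. If all segments lie in one affine plane, take all inputs. In the remaining case, the lines through the non-degenerate segments meet pairwise and are not coplanar. So there are at least three different lines, and all pass through one point $P$. Every non-degenerate segment meets a segment on another line and therefore contains $P$, say $P=W_xq_x$ with a unique $q_x\in\cP(\cS)$. Every degenerate segment equals $\{P\}$.

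If all $q_x$ were equal, they would blind the array. So choose $x,x'$ with $q_x\ne q_{x'}$, and $x''$ whose line differs from the lines of both. Equation \eqref{eq:sym} forces $U_{x''}=q_x$ and $U_{x''}=q_{x'}$, which is impossible. Three concurrent lines span a linear space of dimension at most four, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bounds are monotone, so let $|\cS|=N$ and $|\cX|=L$. Lemma~\ref{lem:select}, applied to all $P_{x,s}$, gives a subarray of at most $NL-1$ branches with the same symmetrizers and the same blinding distributions as $\fW$. This proves the first bound in both lines.

\emph{CR-assisted codes.} Fix an input $x_0$ and put $\Delta_x=W_x-W_{x_0}$. A distribution blinds $\fW$ if and only if it lies in $\bigcap_x\ker\Delta_x$. Choose a minimal set $\cX'$ of inputs with the same intersection; it is non-empty if $C_r(\fW)>0$. Let $m=|\cX'|$, and let $\rho$ be the largest rank of $\Delta_x$ for $x\in\cX'$.

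Intersect these kernels one by one, beginning with one of codimension $\rho$. By minimality every step lowers the dimension, so $\rho+m-1\le N$. The range of each $\Delta_x$, $x\in\cX'$, is spanned by at most $\rho$ differences $P_{x,s}-P_{x_0,s}$. All these ranges therefore lie in the span of at most $N+m\rho$ product distributions. Lemma~\ref{lem:select} gives a set $A$ with
\[
|A|\le N-1+m\rho\le N-1+\lfloor(N+1)^2/4\rfloor
\]
such that $\pi_A$ is injective on every one of them. Any distribution that blinds $\fW_A$ then blinds $\fW$.

\emph{Deterministic codes.} Let $\fW$ be $C_d$-critical. We may assume $K\ge2N$, since otherwise the bound holds. For each $i$, let $U^i$ symmetrize $\fW_{[K]\setminus\{i\}}$. It does not symmetrize $\fW$, so there are inputs $x_i,x_i'$ with
\begin{equation}\label{eq:defect}
D_i:=W_{x_i}U^i_{x_i'}-W_{x_i'}U^i_{x_i}\ne0,\qquad\pi_{[K]\setminus\{i\}}D_i=0.
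\end{equation}
By Lemma~\ref{lem:select}, there is a set $A_i$ with $|A_i|\le2N-1$ and $\pi_{A_i}D_i\ne0$. It must contain $i$. Put $R_i=\linspan\{U^i_{x_i},U^i_{x_i'}\}\subset\R^{\cS}$.

For $J\subset[K]$ with $|J|=2N-1$, let $J^c=[K]\setminus J$ and $R_J=\sum_{j\in J}R_j$. Choose a basis of $R_J$ consisting of vectors $U^j_b$ with $j\in J$, and let $B_J$ be the set of the at most $N$ inputs $b$ that occur. Define
\[
T_J=\linspan\{\pi_{J^c}P_{b,s}:b\in B_J,\ s\in\cS\}.
\]
For every input $x$ and every basis vector $U^j_b$, we have $\pi_{J^c}W_xU^j_b=\pi_{J^c}W_bU^j_x\in T_J$, because $j\notin J^c$. Thus
\begin{equation}\label{eq:absorb}
\pi_{J^c}W_xR_J\subset T_J\qquad\text{for all }x\in\cX.
\end{equation}
By Lemma~\ref{lem:select}, fix $E_J\subset J^c$ with $|E_J|\le N^2-1$ such that $\pi_{E_J}$ is injective on $T_J$.

Every $i\notin J$ satisfies at least one of
\[
\text{(a) }R_i\not\subset R_J,\qquad\text{(b) }A_i\cap J\ne\emptyset,\qquad\text{(c) }i\in E_J.
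\]
Indeed, if (a) fails, then $\pi_{J^c}D_i\in T_J$ by \eqref{eq:absorb}. If (b) fails too, this vector is non-zero. Then $\pi_{E_J}D_i\ne0$, and \eqref{eq:defect} gives (c).

We finish by random sampling, in the manner of Clarkson \cite{Clarkson}. Choose the pair $(J,i)$ with $i\notin J$ uniformly. Among $2N$ subspaces of $\R^N$, at most $N$ can fail to lie in the sum of the others. Conditioning on $J\cup\{i\}$ thus shows that (a) has probability at most $1/2$. Conditioning on $i$ for (b), and on $J$ for (c), we obtain
\[
\frac12\le\frac{(2N-2)(2N-1)}{K-1}+\frac{N^2-1}{K-2N+1}\le\frac{5N^2-6N+1}{K-2N+1}.
\]
This is $K\le10N(N-1)+1$.
\end{proof}

\subsection{Proofs of the Results in Subsection~\ref{sub:lower}}
For binary outputs, $U$ symmetrizes $\fW_T$ if and only if
\begin{equation}\label{eq:moments}
\sum_sU_{x'}(s)\beta_A(x,s)=\sum_sU_x(s)\beta_A(x',s)
\end{equation}
for all $x\ne x'$ and all non-empty $A\subset T$. Multiplying all biases by one $\varepsilon>0$ changes neither this condition nor the condition for blinding. We therefore specify arbitrary real biases, to be scaled into $[-1,1]$ at the end.

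Both constructions group the branches into blocks. Each block imposes one linear condition on the jammer that disappears when any of its branches is removed. The following standard fact on Cauchy--Vandermonde systems allows many blocks to impose independent conditions on the same states.

\begin{lemma}\label{lem:cauchy}
Let $n=D+m$. Let $t_1,\dots,t_n$ be distinct reals, and let $\theta_1,\dots,\theta_m$ be distinct reals with all $t_s+\theta_j\ne0$. For every $M\in\R^m$ there is a unique $z\in\R^n$, depending linearly on $M$, such that
\[
\sum_sz_st_s^a=0\quad(0\le a<D),\qquad\sum_s\frac{z_s}{t_s+\theta_j}=M_j\quad(j\in[m]).
\]
\end{lemma}
\begin{proof}
A non-trivial linear combination of the $n$ functions $t^a$ and $1/(t+\theta_j)$ has the form $H(t)/\prod_j(t+\theta_j)$ with $H\ne0$ and $\deg H<n$. It cannot vanish at all $t_s$. So the square system is invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NL}]
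The upper bound is part of Theorem~\ref{thm:upper}. Example~\ref{ex:linear} gives the lower bound for $L\le10$. Let $L>10$, and put
\[
\Lambda=L-1,\qquad n=\Big\lfloor\frac{N-1}{2\Lambda}\Big\rfloor,\qquad k=n-\Lambda+1.
\]
Since $N\ge4\Lambda^2$, we have $k\ge N/(2\Lambda)-\Lambda\ge N/(4\Lambda)$.

\emph{The array.} The inputs are $0,1,\dots,\Lambda$. The state set is the union of $\cS_0=\{\circ\}$ and the groups $\cS_b=\{b\}\times[n]\times\{-1,+1\}$, $b\in[\Lambda]$. It has at most $N$ elements. Let $\eta>0$ be small. There are three kinds of branches, and every bias not listed is zero.
\begin{itemize}
\item For $a=0,\dots,\Lambda$, a branch $c_a$ has bias $1$ when the input is $a$ and the state lies in $\cS_a$.
\item Under input $0$ and state $(b,s,\sigma)$, a branch $*$ has bias
\[
\sigma\sum_{a\in[\Lambda]\setminus\{b\}}\frac{\sgn(b-a)}{s+a+b}-\eta.
\]
\item Each two-element set $\{a,b\}\subset[\Lambda]$ has a block of $k+1$ branches. Under input $a$ and state $(b,s,\sigma)$, and also under input $b$ and state $(a,s,\sigma)$, the first of them has bias $\sigma(s+a+b)^{k-1}$. Each of the other $k$ has bias $1/(s+a+b)$.
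\end{itemize}

\emph{The array is not symmetrizable.} Suppose that $U$ satisfies \eqref{eq:moments}. Taking $A=\{c_a\}$ gives $U_b(\cS_a)=0$ for $b\ne a$. So $U_b$ is supported on $\cS_b$. For distinct $a,b\in[\Lambda]$ define
\begin{equation}\label{eq:Mab}
M_{ab}=\sum_{s,\sigma}U_b(b,s,\sigma)\frac{\sigma}{s+a+b}.
\end{equation}
Taking the whole block $\{a,b\}$ as $A$ gives $M_{ab}=M_{ba}$. Taking $A=\{*\}$ and the inputs $0,b$ gives
\begin{equation}\label{eq:div}
\sum_{a\in[\Lambda]\setminus\{b\}}\sgn(b-a)M_{ab}=\eta\qquad(b\in[\Lambda]).
\end{equation}
Summing over $b$ yields $0=\Lambda\eta$, a contradiction.

\emph{Every block branch is needed.} Remove a branch of the block $\{a_0,b_0\}$. We first choose numbers $M_{ab}$ that satisfy \eqref{eq:div} and are symmetric except on this pair. Put $M_{ab}=0$ if $b_0\notin\{a,b\}$, and $M_{b_0b}=\eta\sgn(b-b_0)$ for $b\ne b_0$. Put $M_{ab_0}=M_{b_0a}$ for $a\notin\{a_0,b_0\}$. Finally, determine $M_{a_0b_0}$ from \eqref{eq:div} with $b=b_0$. All these numbers are proportional to $\eta$.

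For each $b$, apply Lemma~\ref{lem:cauchy} with $D=k$, nodes $t_s=s$, the $\Lambda-1$ shifts $a+b$ and the values $M_{ab}$, $a\ne b$. Call the solution $z^b$. Let $U_0$ be concentrated on $\circ$, and let
\[
U_b(b,s,\sigma)=\tfrac12\big(\tfrac1n+\sigma z^b_s\big).
\]
If $\eta$ is small enough, these are probability distributions for every choice of $\{a_0,b_0\}$. They satisfy \eqref{eq:Mab}.

We check \eqref{eq:moments}. For the inputs $0,b$, only the branch $*$ can have a non-zero bias on the states in use, and its equation is \eqref{eq:div}. For distinct $a,b\in[\Lambda]$, only subsets $A$ of the block $\{a,b\}$ matter. If $A$ omits the first branch, $\beta_A$ is the same function of $s$ on both sides, and $s$ is uniform on both sides. If $A$ contains the first branch and $j<k$ others, then $\beta_A=\sigma(s+a+b)^{k-1-j}$, and both sides vanish. If $A$ is the whole block, the equation is $M_{ab}=M_{ba}$, which holds for every intact block.

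Thus every non-symmetrizable subarray contains all block branches. A minimal one is $C_d$-critical, and its size is at least
\[
\binom{\Lambda}{2}(k+1)\ge\frac{N(L-2)}8\ge\frac{NL}{10}.\qedhere
\]
\end{proof}

In this proof the outputs of a block were correlated, and a second input had to reproduce the correlation. That limits the number of blocks. For Theorem~\ref{thm:main}, the jammer instead cancels the correlation with additional states, which all blocks share. The next two lemmas show that few such states are needed.

Fix $\ell\ge2$, and put $k=\ell^2$ and $p(t)=t(t-1)\cdots(t-\ell+1)$. Simple real roots persist under small real perturbations. So there are distinct non-zero reals $\lambda_1,\dots,\lambda_k$ for which each
\[
p_i(t):=p(t)-\lambda_it
\]
has $\ell$ distinct real roots. All $p_i$ vanish at $0$, and no two share another root. Likewise, choose distinct non-zero reals $\gamma_1,\dots,\gamma_\ell$ such that each equation $p(t)=\gamma_b$ has $\ell$ distinct real solutions, none of which is a root of any $p_i$. In the plane, consider the functions and curves
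\[
f_i(\xi,\zeta)=\frac1{\zeta-\lambda_i\xi},\qquad G_0(t)=(t,p(t)),\qquad G_b(t)=(t,\gamma_b)\quad(b\in[\ell]).
\]
Note that $f_i(G_0(t))=1/p_i(t)$. Let $\Gamma$ be the set of points on these $\ell+1$ curves at which all $f_i$ are finite. For $Q\in\Gamma$ put
\[
v(Q)=\Big(\prod_{i\in A}f_i(Q)\Big)_{\emptyset\ne A\subset[k]},\qquad E=\linspan v(\Gamma).
\]
Along each curve, $v$ is a rational function of $t$ that tends to zero at infinity.

\begin{lemma}\label{lem:cone}
It holds that $\dim E\le2\ell^3$. Every vector in $E$ is a non-negative linear combination of vectors in $v(\Gamma)$.
\end{lemma}
\begin{proof}
The dimension of $E$ equals that of the span of the coordinate functions of $v$ on $\Gamma$. Along $G_0$ these have the form $H(t)/\prod_ip_i(t)$ with $\deg H<k\ell$. Along $G_b$, $b\ge1$, they have the form $H(t)/\prod_i(\gamma_b-\lambda_it)$ with $\deg H<k$. So $\dim E\le k\ell+\ell k=2\ell^3$.

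For the second claim we use the separation argument familiar from positive quadrature \cite{Tchakaloff}. A convex cone in $E$ other than $E$ lies in a closed half-space through the origin. It therefore suffices to show that any linear combination $g$ of the coordinates of $v$ that is non-negative on $\Gamma$ vanishes on $\Gamma$. We use that a non-negative rational function has no simple real pole.

Along $G_b$, $b\ge1$, the only possible poles of $g$ are the distinct real points $\gamma_b/\lambda_i$, and they are at most simple. So $g$ has no pole there. As it tends to zero at infinity, it vanishes on this line.

Along $G_0$, the possible poles other than $0$ are again real and at most simple, hence absent. The pole at $0$ has order at most $k$. Thus $g(G_0(t))=H(1/t)$ for a polynomial $H$ with $\deg H\le k$ and $H(0)=0$. The curve $G_0$ meets the lines in $\ell^2=k$ distinct points of $\Gamma$, and $g$ vanishes at all of them. So $H$ has $k+1$ zeros, and $H=0$.
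\end{proof}

\begin{lemma}\label{lem:weights}
Let $n,m\ge1$. There are distinct reals $t_1,\dots,t_n$, distinct reals $\theta_1,\dots,\theta_m$, positive weights $\omega_1,\dots,\omega_{n'}$ with $n'\le4\ell^3$, and points $Q_{j,u}\in\Gamma$, such that all $G_0(t_s+\theta_j)$ lie in $\Gamma$ and
\begin{equation}\label{eq:cancel}
\sum_{s=1}^nv\big(G_0(t_s+\theta_j)\big)+\sum_{u=1}^{n'}\omega_uv(Q_{j,u})=0\qquad\text{for every }j\in[m].
\end{equation}
\end{lemma}
\begin{proof}
The derivatives of $v$ along the curves span $E$. Indeed, a linear functional that annihilates them gives on each curve a rational function with zero derivative and limit zero, so it annihilates $v(\Gamma)$. Let $h=\dim E$. Choose points $Q_1,\dots,Q_h\in\Gamma$, each on a specified curve, at which these derivatives form a basis of $E$. Give them the weights $\omega_u=1$.

Choose any distinct $t_s$ with $G_0(t_s)\in\Gamma$. By Lemma~\ref{lem:cone} and Carath\'eodory's theorem for cones, there are at most $h$ further points $Q_u\in\Gamma$ with positive weights $\omega_u$ such that
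\[
\sum_sv(G_0(t_s))+\sum_u\omega_uv(Q_u)=0.
\]
Now move $Q_1,\dots,Q_h$ along their curves. By the inverse function theorem, $\sum_{u\le h}v(Q_u)$ covers a neighbourhood in $E$ of its initial value. So for every sufficiently small $\theta$, the replacement of all $t_s$ by $t_s+\theta$ can be compensated without changing any weight. Take $m$ distinct such values of $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let first $r=1$. Put $D=k\ell=\ell^3$, $m=3\ell^3$ and $n=D+m$, and apply Lemma~\ref{lem:weights}. Define the polynomial $c(t)=t^{-1}\prod_{i=1}^kp_i(t)$. For $A\subset[k]$,
\begin{equation}\label{eq:top}
c(t)\prod_{i\in A}f_i(G_0(t))=\frac1t\prod_{i\in[k]\setminus A}p_i(t).
\end{equation}
This equals $1/t$ for $A=[k]$. For every other $A$ it is a polynomial of degree less than $D$, because $p_i(0)=0$.

\emph{The array.} The inputs are $0,1,\dots,m+1$. The states are the pairs $(s,\sigma)\in[n]\times\{-1,+1\}$ and the indices $u\in[n']$; there are at most $12\ell^3$ of them. Define functions $\varphi_j$ on the states by $\varphi_j(s,\sigma)=\sigma/(t_s+\theta_j)$ and $\varphi_j(u)=0$.

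For each $j\in[m]$ there is a block of branches $(j,0),\dots,(j,k)$. Under input $j$ their biases are
\[
\begin{array}{c|cc}
 &\text{state }(s,\sigma)&\text{state }u\\\hline
\text{branch }(j,0)&\sigma\,c(t_s+\theta_j)&0\\
\text{branch }(j,i),\ i\in[k]&f_i(G_0(t_s+\theta_j))&f_i(Q_{j,u})
\end{array}
\]
One more branch $*$ has bias $\sum_j\varphi_j-\eta$ under input $m+1$, where $\eta>0$ is small. All other biases are zero. There are $m(k+1)+1=3\ell^5+3\ell^3+1$ branches.

The input $0$ is idle and produces uniform outputs. Hence $q$ blinds a subarray if and only if the following have $q$-mean zero: for each $j$, every non-empty product of the listed biases of retained branches in block $j$, and, if it is retained, the bias of $*$.

\emph{The full array has positive capacity.} By \eqref{eq:top}, the product over the whole block $j$ is $\varphi_j$. A blinding distribution would give mean zero to every $\varphi_j$ and also to $\sum_j\varphi_j-\eta$. This is impossible, and Remark~\ref{rem:idle} gives $C_d(\fW)>0$.

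\emph{Every branch is needed.} For $j\in[m]$, let $z^j$ be the vector of Lemma~\ref{lem:cauchy} for the $j$-th unit vector $M$. Let $z^0=0$ and $Z=n+\sum_u\omega_u$. For $j=0,\dots,m$ put
\[
q^j(s,\sigma)=\frac1{2Z}+\frac{\eta\sigma z^j_s}2,\qquad q^j(u)=\frac{\omega_u}Z.
\]
Fix $\eta$ so small that all $q^j$ are probability distributions.

Consider a non-empty product in a block $j'$. If it omits the branch $(j',0)$, it does not depend on $\sigma$, and its $q^j$-mean is zero by \eqref{eq:cancel}. If it consists of $(j',0)$ and the branches $(j',i)$, $i\in A$, its $q^j$-mean is
\[
\eta\sum_sz^j_s\,c(t_s+\theta_{j'})\prod_{i\in A}f_i\big(G_0(t_s+\theta_{j'})\big).
\]
By \eqref{eq:top} and the choice of $z^j$, this is $\eta$ if $j'=j$ and $A=[k]$, and zero otherwise. In particular, the bias of $*$ has $q^j$-mean zero for $j\ge1$. So $q^j$ blinds the array as soon as any branch of block $j$ is removed, and $q^0$ blinds it when $*$ is removed.

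\emph{General $r$.} Take $r$ disjoint copies of the states and of the branches, with the same inputs. Give each branch bias zero in the states of the other copies. Products that involve two copies vanish identically. Suppose that $q$ blinds the full array. The conditions from the whole blocks and from $*$ in one copy show that $\eta$ times the $q$-mass of that copy is zero. This cannot hold for all copies, so $C_d(\fW)>0$ as before. If a branch is removed, the appropriate $q^j$ on its copy blinds the rest.

\emph{The bound \eqref{eq:main}.} These arrays are critical for both capacities. Let $\mu=\min\{N,L\}$. For $\mu<96$, Example~\ref{ex:linear} suffices. Otherwise take $\ell=\lfloor(\mu/12)^{1/3}\rfloor\ge2$ and $r=\lfloor N/(12\ell^3)\rfloor\ge1$. The array has at most $N$ states and at most $L$ inputs. Since $r\ge N/(24\ell^3)$ and $\ell\ge\frac23(\mu/12)^{1/3}$,
\[
K\ge3r\ell^5\ge\frac{N\ell^2}8\ge\frac{N\mu^{2/3}}{18\cdot12^{2/3}}\ge\frac{N\mu^{2/3}}{100}.\qedhere
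\]
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}
Whenever receive diversity gives positive capacity against an identical state-constrained jammer, a number of antennas that depends only on the number of states already does so. For two states this number is the three found in \cite{ANB}. For $N$ states and unrestricted alphabets it lies between $N^{5/3}/100$ and $10N^2$. The excess over $2N-1$ arises because the jammer's strategy has to serve many pairs of inputs at once, and different pairs can be tested by different antennas.

The lower bounds concern the worst case. The examples are finely tuned, many of their transition probabilities coincide, and we give no estimate of the positive rate. They show that any guarantee linear in $N$ needs assumptions on the branches or on the input alphabet.

Two gaps remain. The exponent for unrestricted alphabets is located only in $[5/3,2]$, and we do not know whether Theorem~\ref{thm:NL} holds for $K_r$. Within our construction, both depend on whether the $O(k^{3/2})$ states spent on a block of $k$ antennas can be reduced.

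\end{document}
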